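\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\val}{\mathit{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\Sweep}{\mathsf{Sweep}}

\begin{document}

\title{\bf Graph Planning with Adversarial Expected Horizon:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner selects an infinite path in a finite directed graph with integer weights, and collects the weights until the path is stopped. An adversary selects the distribution of the stopping time, subject to a prescribed expectation $T\ge 0$. Chatterjee and Doyen proved that the planner has an optimal plan that is stationary, and that such a plan can be found in polynomial time.

We give a short, self-contained proof of both results. The \emph{index} of a vertex is the largest number below which the running average of some path from that vertex never falls. We show that the optimal value is the maximum of at most $|V|$ affine functions of $T$, whose slopes are the indices, and each of which is guaranteed by a stationary plan. For rational $T$, this yields the value and an optimal stationary plan in $O(|V|^2\cdot|E|)$ arithmetic operations. The original bound is $O(|V|^{16})$ up to logarithmic factors.
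\end{abstract}

\section{Introduction}

\noindent{\em Planning against an adversarial horizon.}
In finite-horizon planning, one looks for a path of a weighted graph that accumulates as much weight as possible by time $T$. Chatterjee and Doyen~\cite{CD18} introduced the variant in which $T$ is only the expectation of the stopping time, and a plan is judged by the worst distribution with this expectation. Their main result has two parts~\cite[Theorems~3 and~4]{CD18}. First, some optimal plan is \emph{stationary}: it always leaves a given vertex by the same edge. Second, the optimal value and an optimal stationary plan are computable in polynomial time. They also show that for a fixed horizon, stationary plans can be suboptimal and optimizing over them is NP-hard. Our subject is the adversarial case only.

\smallskip\noindent{\em The known proof.}
The proof in~\cite{CD18} consists of fifteen lemmas.\footnote{Numbering, bounds and comparisons refer to the 2018 arXiv version. We know of no different proof.} Eight of them establish stationarity. They reduce arbitrary distributions to two-point distributions, construct a supporting line below the utilities of a path, and turn the path into a simple lasso by deleting and repeating cycles. The other seven give the algorithm. As the slope of the line is unknown, it is treated symbolically. The algorithm stores antichains of partial paths with constraints on the slope, an exchange argument bounds the size of the antichains, and a binary search finds the value.

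\smallskip\noindent{\em Results.}
We prove both parts with four short lemmas, for all finite graphs with integer weights. The point is that the slope need not be unknown: it can be taken from a list of at most $|V|$ numbers, the indices of the vertices.
\begin{itemize}
\item For every real $T\ge0$, we give a formula for the optimal value in terms of the indices, and a stationary plan that attains it (Theorem~\ref{thm:plans}). The upper bound comes from an explicit reply of the adversary. It needs no reduction of distributions, no supporting-line theorem, and no cycle decomposition.
\item For rational $T\ge0$, we compute the value and the plan in $O(|V|^2\cdot|E|)$ arithmetic operations (Theorem~\ref{thm:algo}). The algorithm fills a longest-path table $|V|$ times. It uses no symbolic constraints, no antichains, and no binary search.
\end{itemize}
Table~\ref{tab:comparison} compares the bounds.

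\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
 & deciding $\val(G,T)\ge 0$ & computing $\val(G,T)$\\
\hline
Chatterjee and Doyen~\cite{CD18} {\Large\strut} & $O(|V|^{16}\log T)$ & $O(|V|^{16}\log(W|V|)\log T)$\\
\hline
Theorem~\ref{thm:algo} {\Large\strut} & $O(|V|^2|E|)$ & $O(|V|^2|E|)$
\end{tabular}
\caption{Running times, where $W$ bounds the absolute weights. The second row counts arithmetic operations, of which only $O(|V|)$ involve $T$.\label{tab:comparison}}
\end{table}

\smallskip\noindent{\em Related work.}
Several ingredients are borrowed, although we prove everything that we use. Bounding the value from below by a line, and from above by a two-point distribution, is the approach of~\cite{CD18}; see also~\cite[Section~3.2.1]{CD21}. For a fixed slope, finding the best line is the minimum initial credit problem for energy objectives. Lemma~\ref{lem:fixed} is the standard fixed-point equation and memoryless optimality for that problem~\cite{CAHS03,BFLMS08,BCDGR11}. Chatterjee, Ibsen-Jensen, and Pavlogiannis~\cite{CIP15} compute credits as distances to the vertices of credit zero, and Lemma~\ref{lem:hops} adapts their idea. Our index is a deterministic max-min analogue of the Gittins index~\cite{Git79}. Following the running extremum of an index along a trajectory~\cite{Web92}, and computing indices one state at a time in sorted order~\cite{VWB85,Son08}, are familiar in that theory. Tabulating path weights by length is as in Karp's algorithm~\cite{Kar78}. What we add is the proof that some index is an optimal slope (Lemma~\ref{lem:adversary}), and a single sweep that solves the credit problem for all these slopes (Lemma~\ref{lem:sweep}).

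\section{Preliminaries}

\noindent{\em Weighted graphs.}
Let $G=\langle V,E,w\rangle$ be a finite directed graph with weights $w\colon E\to\mathbb Z$ and an initial vertex $\vin$ from which there is an infinite path. Repeatedly deleting dead ends affects no infinite path, so we assume that every vertex has a successor. Let $n=|V|$, and let $W\ge1$ bound the absolute values of the weights. The maximum of the empty set is $-\infty$.

\smallskip\noindent{\em Plans and utilities.}
Paths may repeat vertices. A \emph{plan} from $v_0$ is an infinite path $\rho=v_0v_1v_2\dots$. When the plan is clear from the context, $v_t$ is its vertex at time $t$, and
\[
s_t=w(v_0,v_1)+\dots+w(v_{t-1},v_t)
\]
is the weight of its first $t$ edges. The plan is \emph{stationary} if it follows a map $\sigma\colon V\to V$, that is, $v_{t+1}=\sigma(v_t)$ for all $t\ge0$.

\smallskip\noindent{\em Stopping times and values.}
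In~\cite{CD18}, stopping at time $t\in\{0,1,\dots\}$ yields the utility $s_{t+1}$. An expected stopping time $T\ge0$ therefore means that at least one edge is traversed, and that the expected number of edges is
\[
N=T+1.
\]
The \emph{value} of a plan and the \emph{optimal value} are
\[
\val(\rho,T)=\inf_{\tau}\ \E[s_\tau],
\qquad
\val(G,T)=\sup_{\rho\text{ from }\vin}\val(\rho,T),
\]
where $\tau$ ranges over all random variables with values in $\{1,2,\dots\}$ and $\E[\tau]=N$. The expectations exist because $|s_t|\le Wt$.

\section{Adversarial Distribution: Intercepts and Indices}

For a slope $M\in\mathbb R$, define the \emph{intercept} of a plan $\rho$ and of a vertex $v$ by
\[
b_M(\rho)=\inf_{t\ge1}\,(s_t-Mt),
\qquad
b_M(v)=\sup_{\rho\text{ from }v} b_M(\rho).
\]
Both lie in $\mathbb R\cup\{-\infty\}$. Taking expectations in $s_\tau\ge b_M(\rho)+M\tau$ gives
\begin{equation}\label{eq:line}
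\val(\rho,T)\ \ge\ b_M(\rho)+MN .
\end{equation}
The \emph{index} of a vertex $v$ is
\[
\mu(v)=\max_{\rho}\ \inf_{t\ge1}\ \frac{s_t}{t}\ \in[-W,W],
\]
where $\rho$ ranges over the finitely many stationary plans from $v$. (By Lemma~\ref{lem:fixed} below, allowing all plans gives the same number.) We write $\mu(V)$ for the set of indices.

\begin{theorem}\label{thm:plans}
For every weighted graph $G$ and every real $T\ge0$,
\begin{equation}\label{eq:value}
\val(G,T)=\max_{M\in\mu(V)}\ \bigl(b_M(\vin)+M\cdot(T+1)\bigr),
\end{equation}
and some stationary plan from $\vin$ attains this value.
\end{theorem}

\begin{remark}
The optimal plan that we construct depends only on the maximizing index $M$. Hence a single list of at most $|V|$ stationary plans contains an optimal plan for every $T\ge0$.
\end{remark}

\begin{theorem}\label{thm:algo}
Given a weighted graph $G$ and a rational $T\ge0$, with all numbers in binary, $\val(G,T)$ and an optimal stationary plan can be computed in polynomial time. The computation takes $O(|V|^2\cdot|E|)$ arithmetic operations on numbers of $O(\log(2W|V|))$ bits, and $O(|V|)$ further operations that involve $T$.
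\end{theorem}

\subsection{Theorem~\ref{thm:plans}: Plan Complexity}

We first optimize the right-hand side of~\eqref{eq:line} for a fixed slope. We then show that the adversary can hold every plan to the bound given by one of the indices.

\subsubsection{Stationary plans are sufficient for a fixed slope}

\begin{lemma}\label{lem:fixed}
For all $M\in\mathbb R$ and $v\in V$,
\begin{equation}\label{eq:bellman}
b_M(v)=\max_{x\,:\,(v,x)\in E}\ \bigl(w(v,x)-M+\min\{0,b_M(x)\}\bigr).
\end{equation}
Let $\sigma_M$ map each $v$ to a successor that attains this maximum. Then from every vertex $v$, the plan that follows $\sigma_M$ has intercept $b_M(v)$.
\end{lemma}

\begin{proof}
An edge $(v,x)$ followed by a plan $\rho'$ from $x$ has intercept $w(v,x)-M+\min\{0,b_M(\rho')\}$. The supremum over $x$ and $\rho'$ gives~\eqref{eq:bellman}. Along a plan $v_0v_1\dots$ that follows $\sigma_M$, we have for all $t\ge1$
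\[
b_M(v_0)\ \le\ s_t-Mt+\min\{0,b_M(v_t)\}.
\]
Indeed, equality holds for $t=1$. To pass from $t$ to $t+1$, bound the minimum by $b_M(v_t)$ and expand it by~\eqref{eq:bellman}. Thus $b_M(v_0)\le s_t-Mt$ for all $t\ge1$, as required.
\end{proof}

By definition, $\mu(v)\ge M$ holds exactly when some stationary plan $\rho$ from $v$ has $b_M(\rho)\ge0$. Lemma~\ref{lem:fixed} therefore gives
\begin{equation}\label{eq:index}
\mu(v)\ge M\quad\Longleftrightarrow\quad b_M(v)\ge0 .
\end{equation}

\subsubsection{Indices are sufficient as slopes}

The adversary finds the largest index that the plan meets at times $1,\dots,\lfloor N\rfloor$. It stops either when this index is first met, or at a suitable time after $N$.

\begin{lemma}\label{lem:adversary}
For every plan $\rho=v_0v_1\dots$ and every real $T\ge0$, there is $M\in\mu(V)$ such that $\val(\rho,T)\le b_M(v_0)+MN$.
\end{lemma}

\begin{proof}
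Let $M=\max\{\mu(v_t)\mid 1\le t\le N\}$, and let $k$ be the first positive time with $\mu(v_k)=M$; thus $k\le N$. By~\eqref{eq:index}, the term $\min\{0,b_M(v_t)\}$ equals $b_M(v_t)$ for $1\le t<k$, and equals $0$ for $t=k$. Applying~\eqref{eq:bellman} along the first $k$ edges of $\rho$ gives
\begin{equation}\label{eq:prefix}
b_M(v_0)\ \ge\ s_k-Mk .
\end{equation}

Fix $M'>M$. At every time $i$ with $1\le i\le N$, we have $b_{M'}(v_i)<0$ by~\eqref{eq:index}. In particular the suffix $v_iv_{i+1}\dots$ has negative intercept for the slope $M'$, so there is $j>i$ with $s_j-s_i<M'(j-i)$. Start at $k$ and make such jumps from $i$ to $j$ until a time $\ell>N$ is reached. Adding the inequalities gives $s_\ell-s_k<M'(\ell-k)$.

Let $\tau=\ell$ with probability $\frac{N-k}{\ell-k}$, and $\tau=k$ otherwise. Then $\E[\tau]=N$, so
\[
\val(\rho,T)\ \le\ s_k+\frac{N-k}{\ell-k}\,(s_\ell-s_k)\ \le\ s_k+M'(N-k).
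\]
Let $M'$ decrease to $M$ and apply~\eqref{eq:prefix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plans}]
Let $M$ attain the maximum in~\eqref{eq:value}. By Lemma~\ref{lem:adversary}, no plan from $\vin$ has value greater than $b_M(\vin)+MN$. By Lemma~\ref{lem:fixed} and~\eqref{eq:line}, the plan from $\vin$ that follows $\sigma_M$ has at least this value.
\end{proof}

\subsection{Theorem~\ref{thm:algo}: Algorithm and Complexity Analysis}

It remains to compute the indices $M$ and the corresponding functions $b_M\colon V\to\mathbb R\cup\{-\infty\}$. This task does not involve $T$.

\subsubsection{Algorithm}

Given a set $Z\subseteq V$, a \emph{hop} from $v\in V$ is a path $v=v_0,v_1,\dots,v_k$ with $1\le k\le n$, such that $v_k\in Z$ and $v_1,\dots,v_{k-1}\notin Z$. Let $D_k(v)$ be the largest weight of a hop from $v$ with $k$ edges. Then
\begin{equation}\label{eq:table}
D_1(v)=\max_{(v,x)\in E,\ x\in Z} w(v,x),
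\qquad
D_{k+1}(v)=\max_{(v,x)\in E,\ x\notin Z}\bigl(w(v,x)+D_k(x)\bigr).
\end{equation}
From this table, which depends on $Z$, we read off
\[
d_M(v)=\max_{1\le k\le n}\bigl(D_k(v)-Mk\bigr),
\qquad
r(v)=\max_{1\le k\le n}\frac{D_k(v)}{k}.
\]
Note that $d_M(v)\ge0$ if and only if $r(v)\ge M$.

\begin{lemma}\label{lem:hops}
Let $M$ be rational, and let $Z$ contain every vertex of index at least $M$. Then:
\begin{itemize}
\item[(a)] $b_M(v)\le d_M(v)$ for all $v\in V$;
\item[(b)] if $d_M(z)\ge0$ for all $z\in Z$, then $b_M(v)=d_M(v)$ for all $v\in V$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts rest on one observation: \emph{a plan with finite intercept attains it at a time $t\ge1$ with $v_t\in Z$.} Indeed, the numbers $s_t-Mt$ have a common denominator, so a finite infimum is attained at some time $t$. Then $s_j-s_t\ge M(j-t)$ for all $j>t$. Hence $b_M(v_t)\ge0$, and $v_t\in Z$ by~\eqref{eq:index}.

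(a) We may assume that $b_M(v)$ is finite. By Lemma~\ref{lem:fixed} and the observation, the plan from $v$ that follows $\sigma_M$ is in $Z$ at some positive time. Let $k$ be the first such time. As the plan is stationary, $v_1,\dots,v_k$ are distinct, so $k\le n$. The first $k$ edges thus form a hop, and $b_M(v)\le s_k-Mk\le d_M(v)$.

(b) By (a), we may assume that $d_M(v)$ is finite. Take a hop from $v$ that attains $d_M(v)$. From its last vertex $z\in Z$, take a hop that attains $d_M(z)\ge0$, and continue in this way forever. In the resulting plan, $s_t-Mt\ge d_M(v)$ whenever a hop ends at time $t$. Hops have at most $n$ edges, so the intercept is finite. By the observation, it is attained at a positive time at which the plan is in $Z$, and every such time is the end of a hop. Hence $b_M(v)\ge d_M(v)$.
\end{proof}

The algorithm $\Sweep$ removes the vertices from $Z$ in nondecreasing order of index. The graph itself is never changed.

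\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{{\large\strut}\textbf{Algorithm} $\Sweep(G)$}\\
\hline
1 & {\large\strut}$Z\gets V$; \ $L\gets-\infty$\\
2 & \textbf{while} $Z\neq\varnothing$ \textbf{do}\\
3 & \qquad compute the table~\eqref{eq:table} for $Z$, and choose $z\in Z$ with least $r(z)$\\
4 & \qquad \textbf{if} $r(z)>L$ \textbf{then} set $L\gets r(z)$ and output the pair $(L,d_L)$\\
5 & \qquad $Z\gets Z\setminus\{z\}$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}[Correctness of $\Sweep$]\label{lem:sweep}
The algorithm outputs exactly the pairs $(M,b_M)$ with $M\in\mu(V)$.
\end{lemma}

\begin{proof}
The invariant is that $\mu\le L$ outside $Z$, and $\mu\ge L$ on $Z$. It holds after line~1. While it holds, Lemma~\ref{lem:hops} applies to every rational $M>L$.

Suppose that the test in line~4 succeeds, and let $M=r(z)$. By the choice of $z$, we have $d_M\ge0$ on $Z$. Lemma~\ref{lem:hops}(b) gives $d_M=b_M$, so the output is $(M,b_M)$. Moreover $\mu\ge M$ on $Z$ by~\eqref{eq:index}, so raising $L$ to $M$ preserves the invariant.

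After line~4 we have $r(z)\le L\le\mu(z)$, whether or not the test succeeded. If there were a rational $M$ with $L<M<\mu(z)$, then Lemma~\ref{lem:hops}(a) and~\eqref{eq:index} would give $d_M(z)\ge b_M(z)\ge0$. This means $r(z)\ge M>L$, a contradiction. Hence $\mu(z)=L$, and line~5 preserves the invariant. As every vertex is removed in some round, the finite values taken by $L$ are exactly the indices.
\end{proof}

\begin{example}
Consider three vertices $\vin,x,y$, with a loop of weight $0$ at $\vin$, an edge $(\vin,x)$ of weight $-6$, an edge $(x,y)$ of weight $4$, and a loop of weight $1$ at $y$. The first round outputs the slope $0$ with $b_0(\vin)=0$, and removes $\vin$. The second outputs the slope $1$ with $b_1(\vin)=-7$, and removes $y$. In the third round $r(x)=-\infty$, so nothing is output and $\mu(x)=1$. Thus $\val(G,T)=\max\{0,T-6\}$. Staying at $\vin$ is optimal for $T\le6$, and leaving at once is optimal for $T\ge6$.
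\end{example}

\subsubsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Run $\Sweep$, select the output $(M,b_M)$ that maximizes $b_M(\vin)+M(T+1)$, and read $\sigma_M$ from~\eqref{eq:bellman}. By Lemma~\ref{lem:sweep} and the proof of Theorem~\ref{thm:plans}, this gives $\val(G,T)$ and an optimal stationary plan.

There are $n$ rounds, and each takes $O(n\cdot|E|)$ operations. The finite entries of the table are integers of absolute value at most $nW$. Hence the finite values of $r$, $L$, and $d_L$ are fractions with denominator at most $n$ and numerator at most $2n^2W$ in absolute value. Reading $\sigma_M$ takes $O(|E|)$ operations. Only the selection of $M$ involves $T$, and it evaluates and compares at most $n$ affine expressions.
\end{proof}

For $T=p/q$, the selection compares the numbers $q\cdot b_M(\vin)+(p+q)\cdot M$. If arithmetic on numbers of $O(\log(2W|V|))$ bits has unit cost, each comparison takes time linear in the encoding length of $T$. In particular, both bounds of~\cite[Theorem~4]{CD18} follow.

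\section{Conclusion}

Against an adversarial stopping time of known expectation, the planner only needs to consider one slope per vertex, namely its index. For each of these slopes, the problem is a minimum initial credit problem. This explains why stationary plans are optimal, and why the value is a convex piecewise affine function of $T$ with at most $|V|$ pieces. One sweep of $O(|V|^2\cdot|E|)$ arithmetic operations computes this function for all horizons at once.

\end{document}
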